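# Normative Multiagent Systems: How Many Norms Can Be Recognised?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Ruan, Chen and Su study whether an agent can recognise which of a given set of dynamic norms is in force. We ask how large such a set can be when every norm must achieve a given CTL objective and the agent watches a finite system from its unique initial state. If recognition must succeed on every run, the answer is uncomputable. This holds for the trivial objective with two observations, and also for one fully observed two-state system with the objective as input. Yet one can decide whether such a set of a given finite size exists, and whether an infinite one exists. If recognition need only succeed on some run, the answer is computable.

## 1 Introduction

A social norm coordinates agents by forbidding some of their actions [2]. In the dynamic normative systems of Huang et al. [1], what is forbidden depends on a normative state that changes as the system runs. They study two problems. Norm synthesis asks for one norm that achieves an objective. Norm recognition starts from a set $\Psi$ of candidate norms and asks whether a new agent can identify the active one, either on every sufficiently long run ($NC_1$) or on some run ($NC_2$). They show that $NC_1$ is in PTIME and that $NC_2$ is PSPACE-complete.

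These problems take $\Psi$ as given. It is remarked in [1] that there are only finitely many norms up to bisimulation. However, synthesis bounds the size of one suitable norm, not the number of suitable norms: an agent who writes one bit per step can be told to write $0^i1^\omega$, for any $i$. So we ask how many norms a designer can offer, if all must achieve the objective and the new agent must be able to tell them apart. We call this number the *capacity*. Throughout, the system has one initial state and is observed from there.

We first consider $NC_1$. It is decidable whether a recognisable set of $k$ norms exists, and whether an infinite one exists (Theorem 1). Our main result is that it is undecidable whether there are *arbitrarily large finite* ones. From a counter machine we build a system with two observations whose capacity, for the objective $True$, is exactly one more than the space used by the machine (Theorem 2). The capacity is also uncomputable for a fixed, fully observed system with two states, if the objective is the input (Theorem 3). With full observation and the objective $True$ together, it is computable (Theorem 4).

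We then consider $NC_2$. Although this is the harder property to check, its capacity is computable for all systems and CTL objectives. For the objective $True$, deciding whether this capacity is infinite is PSPACE-complete (Theorem 5).

## 2 Dynamic Norms and Their Recognition

We recall the parts of the model of [1] that we need. A multiagent system $M$ has a finite set $S$ of states labelled with atomic propositions, and an initial state $s_0$. Each state $s$ has a finite nonempty set $L(s)$ of available joint actions. Each $\alpha\in L(s)$ has a nonempty set $T(s,\alpha)$ of possible successors. The new agent has an observation function $O:S\to\Sigma$, and has *full observation* if $O$ is injective. Systems are given explicitly.

**Definition 1** ([1]). A *norm* on $M$ is a tuple $N=(Q,\delta_n,\delta_u,q_0)$. Here $Q$ is a finite set of normative states, $q_0\in Q$, the set $\delta_n(s,q)\subsetneq L(s)$ consists of the forbidden actions, and $\delta_u:Q\times S\to Q$ is the update function. The Kripke structure $K(N)$ has states $S\times Q$, labelled as in $M$. It has a transition from $(s,q)$ to $(t,\delta_u(q,t))$ whenever $t\in T(s,\alpha)$ for some $\alpha\in L(s)\setminus\delta_n(s,q)$.

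Objectives are CTL formulas, built with $\neg$, $\lor$, $EX$, $E(\cdot\,U\,\cdot)$ and $EG$. We write $|\phi|$ for the number of subformulas of $\phi$. A norm *achieves* $\phi$ if $K(N),(s_0,q_0)\models\phi$. Whether some norm achieves $\phi$ is decidable in exponential time [1, Theorem 1].

Let $W(N)$ be the set of words $O(s_1)\cdots O(s_n)$, $n\ge0$, read along paths $(s_0,q_0)(s_1,q_1)\cdots(s_n,q_n)$ of $K(N)$. This set is a *tree*: it is nonempty and prefix-closed, and each of its words can be extended. Two trees *collide* if they share arbitrarily long words. By König's lemma, this means that they share an infinite branch.

**Definition 2.** A family $(W_i)_{i\in J}$ of trees is

- *$NC_1$-recognisable* if for every $i$ there is $n_i$ such that no word of length $n_i$ in $W_i$ belongs to any $W_j$ with $j\ne i$;
- *$NC_2$-recognisable* if every $W_i$ has a *private* word, one that belongs to no $W_j$ with $j\neq i$.

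A set of norms is recognisable if the family of its trees is. For $h\in\{1,2\}$, the *capacity* $\mathrm{cap}_h(M,\phi)\in\mathbb N\cup\{\infty\}$ is the supremum of the sizes of the finite $NC_h$-recognisable sets of norms achieving $\phi$.

Thus a set is $NC_h$-recognisable when the problem $NC_h$ of [1] has a positive answer whichever member is active. Recognisability passes to subfamilies. A finite family is $NC_1$-recognisable exactly when no two members collide.

**Example 1.** The system $M_2$ has states $0$ and $1$, starts in $0$, and is fully observed. Its single agent chooses the next state, and one proposition distinguishes the states. Every regular tree over $\{0,1\}$ is $W(N)$ for some norm $N$: use a deterministic automaton for the tree as the update function, and forbid the bits that leave the tree. The norms that prescribe $0^i1^\omega$, for $i\ge1$, form an infinite $NC_1$-recognisable set.

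## 3 Arenas

Recognition takes finite time. This lets us absorb the objective into a simpler model.

**Definition 3.** An *arena* $G$ has a finite alphabet $\Sigma$, a finite set $P$ of positions and an initial position $p_0$. Each position has a nonempty set of *moves*, and each move is a nonempty subset of $\Sigma\times P$. A *strategy* $\sigma$ assigns a move $\sigma(u,p)$ of $p$ to every $u\in\Sigma^*$ and $p\in P$. Its *knowledge sets*, starting from $X\subseteq P$, are
$$\sigma[X,\epsilon]=X,\qquad \sigma[X,ua]=\{p' \mid (a,p')\in\sigma(u,p)\text{ for some }p\in\sigma[X,u]\}.$$
We write $\sigma[u]$ for $\sigma[\{p_0\},u]$. The tree of $\sigma$ is $W(\sigma)=\{u\mid\sigma[u]\neq\emptyset\}$.

Collision, recognisability and $\mathrm{cap}_h(G)$ are defined for strategies through their trees. We say that $G$ *represents* $(M,\phi)$ if the following hold.

- **(R1)** For every norm $N$ achieving $\phi$ and every $w\in W(N)$, some strategy $\sigma$ has $w\in W(\sigma)\subseteq W(N)$.
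- **(R2)** For every strategy $\sigma$ and every $n$, there is a norm $N$ achieving $\phi$ such that $W(N)$ and $W(\sigma)$ agree up to length $n$.

**Proposition 1.** *If $G$ represents $(M,\phi)$, then $\mathrm{cap}_h(G)=\mathrm{cap}_h(M,\phi)$ for $h=1,2$. Moreover, $G$ has an infinite $NC_1$-recognisable family of strategies if and only if there is such a family of norms achieving $\phi$.*

**Proof.** To pass from norms to strategies, use (R1), taking for $w$ the private word in the case of $NC_2$. To pass from a finite family of strategies to norms, use (R2) with $n$ large.

Given an infinite $NC_1$-recognisable family $(\sigma_i)$, choose $N_i$ to agree with $\sigma_i$ up to length $n_i$. Suppose that a word of length $n_i$ lies in $W(N_i)\cap W(N_j)$, where $j\ne i$. Its prefix of length $\min(n_i,n_j)$ then lies in $W(\sigma_i)\cap W(\sigma_j)$, a contradiction. ∎

**Proposition 2.**

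1. *If some norm on $M$ achieves $\phi$, then an arena representing $(M,\phi)$, with at most $|S|\cdot2^{|\phi|}+1$ positions, is computable in exponential time.*
2. *Let $G_M$ have positions $S$, initial position $s_0$, and the move $\{(O(t),t)\mid t\in T(s,\alpha)\}$ at $s$ for each $\alpha\in L(s)$. Then $G_M$ represents $(M,True)$.*
3. *Every arena $G$ represents $(M,True)$ for a single-agent system $M$ with observations in $\Sigma$, computable in polynomial time.*

**Proof.** (1) The *type* of a state $(s,q)$ of $K(N)$ is $(s,\Gamma)$, where $\Gamma$ is the set of subformulas of $\phi$ true there. The positions are a fresh $p_0$ and the types that occur under some norm. Whether $(s,\Gamma)$ occurs is an instance of norm synthesis with initial state $s$, so the positions can be computed in exponential time.

To form a move of $(s,\Gamma)$, choose a nonempty $B\subseteq L(s)$, and a position $(t,\Gamma_t)$ for each $t\in\bigcup_{\alpha\in B}T(s,\alpha)$. We require, for the subformulas of $\phi$, that

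- $EX\psi\in\Gamma$ iff some $\Gamma_t$ contains $\psi$;
- $EG\psi\in\Gamma$ iff $\psi\in\Gamma$ and some $\Gamma_t$ contains $EG\psi$;
- $E(\psi\,U\chi)\in\Gamma$ iff $\chi\in\Gamma$, or $\psi\in\Gamma$ and some $\Gamma_t$ contains $E(\psi\,U\chi)$.

The move consists of the pairs $(O(t),(t,\Gamma_t))$. Every state of a structure $K(N)$ *induces* a move of its type, through its allowed actions and the types of its successors. The position $p_0$ has the moves of all types $(s_0,\Gamma)$ with $\phi\in\Gamma$.

For (R1), fix a path $\rho$ of $K(N)$ that reads $w$. By induction on $u$, we attach to each $p\in\sigma[u]$ a path that reads $u$, and let $\sigma(u,p)$ be the move induced by its last state. We attach the trivial path to $p_0$. Each $p'\in\sigma[ua]$ is the type of the last state of a one-step extension, reading $ua$, of an attached path. Attach such an extension to $p'$, preferring a prefix of $\rho$ if there is one. Then every prefix of $\rho$ is attached, and $w\in W(\sigma)\subseteq W(N)$.

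For (R2), assume $n\ge1$. During the first $n$ steps, the norm stores the word $u$ read so far and the current position $p$, and allows a set $B$ that gives rise to $\sigma(u,p)$. On entering $t$, it stores $uO(t)$ and the position $(t,\Gamma_t)$ named in that move. At the $n$-th step it instead enters a state $q$ of a norm under which $(t,q)$ has type $(t,\Gamma_t)$, and follows that norm from then on. The three requirements above are the expansion laws of CTL. So, by downward induction on $|u|$, each stored type is the true type, and $\phi$ holds initially.

(2) For (R1), attach paths in the same way, but use a single allowed action at the end of each. At a proper prefix of $\rho$, use an action that continues $\rho$. For (R2), store $u$ for $n$ steps and allow only the action chosen by $\sigma$.

(3) The states are the pairs $(a,p)\in\Sigma\times P$, observed as $a$. The initial state is $(a,p_0)$ for an arbitrary $a$. Action $j$ leads from $(a,p)$ to the elements of the $j$-th move of $p$. We repeat moves so that all states have the same actions. In $G_M$, the first component of a position is determined by the word read. So $G_M$ and $G$ have the same trees, and (2) applies. ∎

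Three positions recur in our constructions. Their letters are pairs of bits and the symbol $!$.

- $row$ has the move $\{((i,0),row),((i,1),row)\}$ for each bit $i$.
- $col$ has the move $\{((0,j),col),((1,j),col)\}$ for each bit $j$.
- $sink$ has the single move $\{(!,sink)\}$.

Given a finite set $D$ of *proposals*, we add a letter $?_d$ for each $d\in D$ and put
$$vote(d)=\{(?_d,row)\}\cup\{(?_e,col)\mid e\in D,\ e\neq d\}.$$
A move *proposes* $d$ if it contains $vote(d)$. We use three facts about strategies that have read the same word.

- **(F1)** Two strategies collide if one has $row$ in its knowledge set and the other has $col$. Indeed, at every later step both admit the letter formed by their two chosen bits. They also collide if both have $sink$.
- **(F2)** Two strategies collide if they make different proposals $d,e$ at positions in their knowledge sets. This is (F1) after the letter $?_d$.
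- **(F3)** Strategies $\sigma_1,\sigma_2,\dots$ whose knowledge sets are all $\{row\}$, or all $\{col\}$, can separate by *signing*: $\sigma_i$ chooses the bits $0^i1^\omega$. Then no continuation of length $i+1$ admitted by $\sigma_i$ is admitted by another of them.

Intuitively, votes force the strategies of a recognisable family to take a decision unanimously.

**Example 2.** The following arena describes a roll call. The proposals are $go$ and $stop$, and $\bullet$ is a further letter. The initial position $wait$ has the moves
$$\{(\bullet,wait)\}\cup vote(go)\qquad\text{and}\qquad\{(\bullet,done),(!,sink)\}\cup vote(go).$$
We call the second move *answering*. The position $done$ has the moves $\{(\bullet,done)\}\cup vote(go)$ and $vote(stop)$.

For $i=1,\dots,k$, let $\sigma_i$ answer in round $i$, stop in round $k+1$, and sign at $row$ and $col$. No two of these collide, so the $NC_1$ capacity is infinite.

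Now take any $NC_1$-recognisable family with at least two members, and read $\bullet\bullet\cdots$. The members cannot all go on forever, so by (F2) they all stop in the same round. Each has answered earlier, and by (F1) no two have answered in the same round. So the family is finite. Hence infinite capacity does not imply the existence of an infinite recognisable set.

## 4 The Complexity of Synthesising a Recognisable Set

**Theorem 1.** *Given $M$ and a CTL formula $\phi$, the following are decidable:*

1. *whether $\mathrm{cap}_1(M,\phi)\ge k$, for a given $k\in\mathbb N$;*
2. *whether there is an infinite $NC_1$-recognisable set of norms achieving $\phi$.*

*For every fixed $\phi$, with $k$ in unary, both problems are in EXPTIME. For $\phi=True$ both are EXPTIME-hard, the first already for $k=2$.*

**Proof. Decidability and EXPTIME membership.** Check that some norm achieves $\phi$, and pass to an arena by Propositions 1 and 2.

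The *$k$-game* is played on $k$-tuples of knowledge sets, all initially $\{p_0\}$. In each round, Designer chooses a move for every position in each of the $k$ sets. Spoiler then chooses a letter, and the sets are updated as in Definition 3. Designer wins once at most one set is nonempty. A strategy for Designer amounts to $k$ strategies in the arena, and it wins exactly when no two of them collide. This decides (1).

For (2), play on pairs $(X,Y)$ in the same way, with the following rules after each update.

- If $X=\emptyset$, the play stops and Designer wins.
- If $X\neq\emptyset$ and $Y=\emptyset$, there is a *restart*, which replaces $Y$ by $X$.

Designer also wins the plays with infinitely many restarts. We claim that Designer wins this game if and only if an infinite $NC_1$-recognisable family exists.

($\Rightarrow$) Fix a winning strategy. For $i\ge1$, let $\sigma_i$ copy the choices for $X$ until $i-1$ restarts have occurred, and then copy the choices for $Y$ until the next restart. It is arbitrary afterwards, and after the play stops. While the play is running and has had $r$ restarts, the knowledge set of $\sigma_i$ is empty for $i\le r$, is $Y$ for $i=r+1$, and is $X$ for $i>r+1$.

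By König's lemma, there is $n_i$ such that within $n_i$ rounds every play has stopped or has had $i$ restarts. If $u\in W(\sigma_i)$ has length $n_i$, the play along $u$ must therefore have stopped. At that moment at most one of the strategies had a nonempty knowledge set. So $u$ is in no other tree.

($\Leftarrow$) Take distinct members $\sigma_1,\sigma_2,\dots$ of the family. The strategies form a countable product of finite sets. After passing to a subsequence, the $\sigma_i$ therefore converge pointwise to a strategy $\tau$. For every $u$ we then have $\sigma_j[u]=\tau[u]$ for all large $j$. No $\sigma_i$ collides with $\tau$, since a common word of length $n_i$ would lie in $W(\sigma_j)$ for all large $j$.

Designer follows $\tau$ for $X$. At the start and at each restart, with $u$ the word read so far, she picks $i$ with $\sigma_i[u]=\tau[u]$ and follows $\sigma_i$ for $Y$. One of the two sets eventually becomes empty, so the play stops or restarts again. This proves the claim.

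These are finite reachability and Büchi games, which can be solved in time polynomial in their size. Their size is $2^{O(k|P|^2|\Sigma|)}$, with $k=2$ for the second game. For fixed $\phi$ we have $|P|=O(|S|)$.

**EXPTIME hardness.** A reachability game of imperfect information has vertices $V$, an initial vertex $v_0$, actions $D$, and a relation $\Delta\subseteq V\times D\times V$ in which every vertex has a successor under every action. It also has an observation function $o$ and a set $F$ of target observations. A player chooses actions on the basis of past observations, and an opponent chooses successors. Deciding whether the player can force an observation in $F$ is EXPTIME-hard [4, 5]. We may assume $o(v_0)\notin F$.

Put $\bar v=row$ if $o(v)\in F$, and $\bar v=v$ otherwise. The arena starts at $v_0$. Each non-target vertex $v$ has, for each $d\in D$, the move
$$\{(o(v'),\overline{v'})\mid(v,d,v')\in\Delta\}\cup vote(d).$$

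If the player has a winning strategy, it wins within some number $n$ of steps, by König's lemma. Let $\sigma_i$ follow it, and sign at $row$ and $col$. This is an infinite $NC_1$-recognisable family, with $n_i=n+i+1$.

Conversely, suppose that $\sigma_1$ and $\sigma_2$ do not collide. We show that $\sigma_1[u]=\sigma_2[u]$ for every word $u$ of non-target observations. If the two sets are equal and nonempty, then by (F2) both strategies propose one and the same action $d(u)$ throughout the set. So the next sets are equal too. The strategy $u\mapsto d(u)$ wins, because a play avoiding $F$ would give a common infinite branch.

The arena thus has either an infinite recognisable family or capacity $1$. Proposition 2(3) completes the reduction for both problems. ∎

## 5 The Uncomputability of the $NC_1$ Capacity

A *counter machine* $C$ is a deterministic program over counters $c_1,\dots,c_m$, all initially zero. An instruction increments a counter, halts, or branches on whether a counter is zero and decrements it if it is not. Let $sp(C)\in\mathbb N\cup\{\infty\}$ be the supremum of $c_1+\dots+c_m$ along the run.

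**Theorem 2.** *From a counter machine $C$ one can compute a single-agent system $M_C$ with two observations such that*
$$\mathrm{cap}_1(M_C,True)=sp(C)+1.$$
*Consequently, finiteness of $\mathrm{cap}_1(M,True)$ is complete for the recursively enumerable sets, and no total computable function of $M$ bounds its finite values.*

The idea is to regard $k$ strategies as $k$ tokens. Each token remembers which counter it lies in, so the value of a counter is the number of tokens in it. Votes let the tokens agree on the next instruction and test a counter for zero. They cannot certify that a counter is *nonzero*, since recognisability survives the removal of a strategy. We therefore work with machines that lack this test.

**Definition 4.** A *token machine* has finitely many locations, including an initial location $\lambda_0$ and a different final location $\lambda_f$. It has finitely many counters, one of which is called $b$. Its instructions have the form $(\lambda,op,\lambda')$, where $op$ is one of the following:

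- $skip$, which does nothing;
- $zero(c)$, which can be executed only if $c$ is empty;
- $pass(c,d)$, which moves one token from $c$ to $d$ if $c$ is nonempty, and does nothing otherwise.

The machine *accepts* $k$ if some run reaches $\lambda_f$ from $\lambda_0$, starting with $k$ tokens in $b$ and none elsewhere.

Call an arena *deterministic* if each move contains at most one pair for each letter. All its knowledge sets $\sigma[u]$ then have at most one element.

**Proposition 3.** *From a token machine one can compute a deterministic arena $G$ such that, for all $k\ge2$, the machine accepts $k$ if and only if $\mathrm{cap}_1(G)\ge k$.*

**Proof.** Add a $skip$ loop at every location, so that all positions below have a move. The proposals are the instructions and two symbols, $split$ and $close$. Besides $row$, $col$ and $sink$, there are two kinds of position.

- At $(\lambda,c)$, the machine is at $\lambda\ne\lambda_f$ and the token lies in counter $c$. We read $(\lambda_f,c)$ as another name for $row$.
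- At $(e,c,\beta)$, the token lies in $c$, and a token is being elected for the instruction $e=(\lambda,pass(d,d'),\lambda')$. The token is a *candidate* if the bit $\beta$ is $1$.

The initial position is $(\lambda_0,b)$. Each move consists of the vote for its proposal and the pairs listed below.

| Position | Proposal | Further pairs |
|---|---|---|
| $(\lambda,c)$ | $(\lambda,skip,\lambda')$ | $(\bullet,(\lambda',c))$ |
| $(\lambda,c)$ | $(\lambda,zero(d),\lambda')$, only if $c\ne d$ | $(\bullet,(\lambda',c))$ |
| $(\lambda,c)$ | $e=(\lambda,pass(d,d'),\lambda')$ | $(\bullet,(e,c,\beta))$, where $\beta=1$ iff $c=d$ |
| $(e,c,\beta)$ | $split$, with one move for each bit $j$ | $(j,(e,c,\beta))$ and $(1-j,(e,c,0))$ |
| $(e,c,0)$ | $close$ | $(\bullet,(\lambda',c))$ |
| $(e,c,1)$ | $close$ | $(\bullet,(\lambda',d'))$ and $(!,sink)$ |

($\Rightarrow$) In the $k$-game, Designer follows an accepting run, making all tokens propose its next instruction. During an election, as long as there are at least two candidates, all tokens propose $split$. One candidate chooses bit $0$, and all other tokens choose bit $1$. Whichever bit Spoiler plays, the number of candidates falls and stays positive. When there is at most one candidate, all tokens propose $close$.

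Suppose that Spoiler always plays a bit after $split$, and $\bullet$ otherwise. Then each election moves exactly one token if its source is nonempty, and none otherwise. So the run is executed, and all tokens arrive at $row$. Any other letter sends all tokens to $row$, sends all to $col$, or leaves at most one token. In every case Designer wins, by signing if necessary.

($\Leftarrow$) Take $k$ strategies, no two of which collide. We build a word in all their trees, keeping all tokens at the same location or in the same election. By (F2), the tokens always make the same proposal.

- If it is an instruction, append $\bullet$. If the instruction is $zero(d)$, then no token lies in $d$, since such a token could not propose it.
- If it is $split$, append the bit chosen by some candidate, or any bit if there is no candidate. A nonempty set of candidates thus stays nonempty.
- If it is $close$, there is at most one candidate, since two would both reach $sink$ on the letter $!$. Append $\bullet$. This moves exactly one token if the source counter was nonempty, and none otherwise.

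The tokens therefore execute a run of the machine. As $k\ge2$ and there is no collision, the construction cannot continue forever. So the run reaches $\lambda_f$. ∎

It remains to overcome the missing test. We make every false claim that a counter is nonempty undo progress towards acceptance. This adapts the budget technique for reset nets and lossy counter machines [7, 8].

**Proposition 4.** *From a counter machine $C$ one can compute a token machine that, for all $k\ge2$, accepts $k$ if and only if $k\le sp(C)+1$.*

**Proof.** The counters are $b,c_1,\dots,c_m$ and a counter $r$ of *retired* tokens. For $c,d\neq r$, let $shift(c,d)$ abbreviate $pass(c,r)$ followed by $pass(r,d)$. If $c$ is nonempty, this moves one token from $c$ to $d$ and leaves $r$ unchanged. If $c$ is empty and $r$ is not, it lowers $r$. It never raises $r$.

The token machine runs the following nondeterministic program.

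1. Execute $pass(b,r)$.
2. Either execute $zero(b)$ and accept, or continue.
3. Simulate any finite number of steps of $C$, starting from its first instruction. For an increment of $c_i$, execute $shift(b,c_i)$. For a test of $c_i$, either execute $zero(c_i)$ and take the zero branch, or execute $shift(c_i,b)$ and take the other branch.
4. Execute $zero(b)$.
5. Execute any number of instructions $pass(c_i,b)$, and then $zero(c_1),\dots,zero(c_m)$.
6. Execute $pass(b,r)$ and return to line 2.

Call lines 3–6 a *round*. At line 2 all the $c_i$ are empty, so acceptance requires $r=k$.

($\Leftarrow$) Suppose that a round starts with $b=j$, where $1\le j\le k-1\le sp(C)$. The counter sum of $C$ changes by at most one per step, so it eventually equals $j$. Simulate $C$ faithfully until this first happens. Every shift has a nonempty source, and line 4 succeeds. Completing the round raises $r$ by one. After $k-1$ such rounds the machine accepts.

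($\Rightarrow$) In an accepting run, consider the first visit to line 2 with $r\ge2$. It follows a round, and a round raises $r$ by at most one. So this round started with $r=1$ and still had $r=1$ before line 6. Since shifts never raise $r$, none of its shifts lowered $r$. Hence each had a nonempty source, and the simulation was faithful. At line 4 we had $b=0$ and $r=1$, so the counter sum of $C$ reached $k-1$. ∎

**Proof of Theorem 2.** Every arena has capacity at least $1$. Propositions 3 and 4 therefore give a deterministic arena $G_C$ with $\mathrm{cap}_1(G_C)=sp(C)+1$.

To reduce to two observations, fix an injection $code:\Sigma\to\{0,1\}^\ell$, and use positions $(v,p)$ with $v\in\{0,1\}^{<\ell}$, starting at $(\epsilon,p_0)$. Each move $\mu$ of $p$ becomes the move
$$\{(j,(v,p'))\mid (a,p')\in\mu,\ code(a)=jv,\ j\in\{0,1\}\}$$
of $(\epsilon,p)$. The position $(jv,p)$ has only the move $\{(j,(v,p))\}$. Choices occur only between codewords. So the new trees are the prefix closures of the encoded old trees, and the capacity is unchanged. Proposition 2(3) now gives $M_C$.

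Halting of counter machines is complete for the recursively enumerable sets [6]. If we add a counter that is incremented after each step, then $sp(C)$ is finite exactly when $C$ halts. On the other hand, finiteness of the capacity is recursively enumerable by Theorem 1. By the same theorem, a computable bound on the finite values would make it decidable. ∎

## 6 Full Observation

The tokens above keep their counter in the hidden part of the system state. An objective can make them keep it in the normative state instead.

**Theorem 3.** *Let $M_2$ be the fully observed two-state system of Example 1. From a counter machine $C$ one can compute a CTL formula $\phi_C$ with $\mathrm{cap}_1(M_2,\phi_C)=sp(C)+1$. Hence it is undecidable, given $\phi$, whether $\mathrm{cap}_1(M_2,\phi)$ is finite.*

**Proof.** Give all letters and all moves of the deterministic arena $G_C$ distinct codewords of the form $110\,j_10\,j_20\cdots j_\ell0$, with $\ell$ fixed. In a concatenation of codewords, $11$ occurs only at the start of a codeword.

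Let $[j]$ be the formula true exactly in state $j$. Put $\langle\epsilon\rangle\psi=\psi$ and $\langle jv\rangle\psi=EX([j]\land\langle v\rangle\psi)$. Let $has(\mu)=\langle code(\mu)\rangle True$, and let $at(p)$ be the disjunction of $has(\mu)$ over the moves $\mu$ of $p$. Define
$$\phi_C=at(p_0)\land AG\bigwedge_{\mu}\Big(has(\mu)\Rightarrow\bigwedge_{(a,p)\in\mu}\langle code(a)\rangle\,at(p)\Big).$$
We show that $\mathrm{cap}_1(M_2,\phi_C)=\mathrm{cap}_1(G_C)$.

($\le$) Let $N$ achieve $\phi_C$. Each word of $W(N)$ leads to a unique state of $K(N)$. We build a strategy $\sigma$ with the following invariant: if $p\in\sigma[u]$, then $code(u)\in W(N)$ and $at(p)$ holds after $code(u)$. Let $\sigma(u,p)$ be a move $\mu$ of $p$ for which $has(\mu)$ holds there. The second conjunct of $\phi_C$ preserves the invariant. So $code(W(\sigma))\subseteq W(N)$, and norms that do not collide give strategies that do not collide.

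($\ge$) Let $\sigma_1,\dots,\sigma_k$ be strategies, no two of which share a word of length $n$. We may assume that, after $n$ letters, their moves depend only on the position. Let $U_i$ consist of the finite prefixes of the words
$$code(u)\;code(\sigma_i(u,p))\;0^i10^\omega,\qquad\text{where }\sigma_i[u]=\{p\}.$$
This is a regular tree, so $U_i=W(N_i)$ for some norm $N_i$. Because of where $11$ occurs, $has(\mu)$ holds exactly after those words $code(u)$ at which $\sigma_i$ plays $\mu$. It follows that $N_i$ achieves $\phi_C$.

An infinite branch of $U_i$ either encodes a branch of $W(\sigma_i)$, or contains exactly one move codeword, which is followed by $0^i10^\omega$. So no two of the $U_i$ collide. ∎

**Theorem 4.** *For fully observed systems, $\mathrm{cap}_1(M,True)$ is computable.*

**Proof.** Identify letters with states. Let $\kappa(s)$ be the $NC_1$ capacity of $G_M$ with initial position $s$. Call $x:S\to\{1,2,\dots,\infty\}$ a *bound* if, for every $s$ and all natural numbers $(k_\alpha)_{\alpha\in L(s)}$,
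$$\Big(\forall t\in S:\ \sum_{\alpha:\,t\in T(s,\alpha)}k_\alpha\le x(t)\Big)\ \Longrightarrow\ \sum_\alpha k_\alpha\le x(s).$$

First, $\kappa$ is a bound. Given numbers satisfying the premise, let $k_\alpha$ strategies begin with action $\alpha$. At most $\kappa(t)$ of them admit the letter $t$, and these can continue from $t$ without collision.

Second, $\kappa\le x$ for every bound $x$. We show by induction on $n$ that a family of strategies from $s$, no two of which share a word of length $n$, has at most $x(s)$ members. For $n=0$ it has at most one. For the step, let $k_\alpha$ count the members that begin with $\alpha$. The induction hypothesis, applied after each letter $t$, gives the premise above.

So $\kappa$ is the least bound. Once the set of states with $x(s)=\infty$ is fixed, being a bound is a formula of Presburger arithmetic in the remaining values. As Presburger arithmetic is decidable, we can decide whether some bound has $x(s_0)<\infty$, and if so find the least such value. ∎

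## 7 The Complexity of the $NC_2$ Capacity

For $NC_2$, infinite capacity always has a witness that can be pumped. Call two words *incomparable* if neither is a prefix of the other.

**Proposition 5.** *An arena has infinite $NC_2$ capacity if and only if there are sets $X,Y\subseteq P$, a word $u$, incomparable words $v,w$, and strategies $\tau_0,\dots,\tau_3$ such that $\tau_0[u]=X$ and*
$$\begin{aligned}\tau_1[X,v]&=X,&\tau_1[X,w]&=\emptyset,\\ \tau_2[X,v]&=Y,&\tau_2[X,w]&\neq\emptyset,\\ \tau_3[Y,v]&=Y,&\tau_3[Y,w]&=\emptyset.\end{aligned}$$

**Proof.** ($\Leftarrow$) Let $\sigma_i$ follow $\tau_0$ on words that do not begin with $u$. Write any other word as $uv^jy$, where $y$ does not begin with $v$. There, let $\sigma_i$ play $\tau_1(y,\cdot)$ if $j<i$, play $\tau_2(y,\cdot)$ if $j=i$, and play $\tau_3(y,\cdot)$ if $j>i$. Then $\sigma_i[uv^j]$ is $X$ for $j\le i$ and is $Y$ for $j>i$. Hence $uv^jw\in W(\sigma_i)$ exactly when $j=i$.

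($\Rightarrow$) For large $m$, take a recognisable family with more than $|\Sigma|^m$ members, and choose a private word for each. These words are pairwise incomparable, since trees are prefix-closed.

We construct words $\epsilon=z_0,z_1,\dots,z_m$, each extending the previous one, such that more than $|\Sigma|^{m-j}$ chosen words extend $z_j$. Given $z_{j-1}$, let $y$ be the longest common prefix of the chosen words extending it. None of them equals $y$, and they do not all continue with the same letter. Let $z_j=ya$ for a most frequent next letter $a$. Let $w_j$ be a chosen word that continues $y$ with another letter, and let $\sigma_j$ be its strategy. Thus $w_j$ extends $z_{j-1}$ and is incomparable with $z_j$.

Colour each pair $i<j$ by $(\sigma_j[z_i],\sigma_i[z_j])$. If $m$ is large enough, Ramsey's theorem gives indices $i_1<\dots<i_5$ all of whose pairs have one colour $(X,Y)$. Define $u,v,w$ by
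$$u=z_{i_2},\qquad uv=z_{i_4},\qquad uw=w_{i_3}.$$
Then $v$ and $w$ are incomparable. Take $\tau_0=\sigma_{i_5}$. For $\tau_1,\tau_2,\tau_3$ take the strategies $(y,p)\mapsto\sigma(uy,p)$ with $\sigma=\sigma_{i_5},\sigma_{i_3},\sigma_{i_1}$, respectively. The conditions on $u$ and $v$ follow from the colouring. Those on $w$ hold because $uw$ is private to $\sigma_{i_3}$. ∎

**Theorem 5.** *The capacity $\mathrm{cap}_2(M,\phi)$ is computable from $M$ and a CTL formula $\phi$. Deciding whether $\mathrm{cap}_2(M,True)=\infty$ is PSPACE-complete.*

**Proof. Computability and PSPACE membership.** If no norm achieves $\phi$, the capacity is $0$. Otherwise pass to an arena and test the condition of Proposition 5 nondeterministically.

Guess $X$ and $Y$. Guess $u$ and the moves of $\tau_0$ letter by letter, storing only the current knowledge set. Next follow $\tau_1,\tau_2,\tau_3$ along the common prefix of $v$ and $w$, storing three sets. At its end, guess their moves once, and compute the triples that result from two different letters. Continue from these triples along the rest of $v$ and the rest of $w$, and check the final sets. This takes space polynomial in the arena. With Proposition 2(2) and NPSPACE = PSPACE, it gives the upper bound for $True$.

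To compute a finite capacity, it suffices to decide whether it is at least $k$. Extend the $k$-game by a set $J$, initially $\{1,\dots,k\}$, and replace its winning condition as follows. In each round Designer also assigns a letter to every $i\in J$. After Spoiler's choice, only the indices assigned that letter stay in $J$. An index $i$ also leaves $J$ when the $i$-th knowledge set is the only nonempty one. Designer wins when $J=\emptyset$.

Given $k$ strategies with private words, Designer wins by spelling those words. Conversely, fix a winning strategy and let Spoiler always play the letter assigned to $i$. Then $i$ can leave $J$ only at a private word of the $i$-th strategy. So this finite game decides the question.

**PSPACE hardness.** Universality of nondeterministic finite automata is PSPACE-hard [9]. Take an automaton over an alphabet $\Theta$ disjoint from $\{\#,0,1\}$. We may assume that it has one initial state and that its transition sets $\delta(q,a)$ are nonempty. The arena has the following positions.

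- Each automaton state $q$ has one move. It contains $(a,q')$ for all $a\in\Theta$ and $q'\in\delta(q,a)$, and also $(\#,noise)$ if $q$ is accepting.
- $any$ has the single move $\{(a,any)\mid a\in\Theta\}\cup\{(\#,free)\}$.
- $noise$ has the single move $\{(0,noise),(1,noise)\}$.
- $free$ has the two moves $\{(0,free)\}$ and $\{(1,free)\}$.
- $p_0$ has one move, the union of the moves of $any$ and of the initial automaton state.

If the automaton is universal, every strategy has the tree $\Theta^*\cup\Theta^*\#\{0,1\}^*$, and the capacity is $1$. If it rejects $u$, let $\sigma_i$ choose the bits $0^i1^\omega$ at $free$. Then $u\#0^i1$ is private to $\sigma_i$, and the capacity is infinite. Proposition 2(3) completes the reduction. ∎

## 8 Related Work

**Norm synthesis and recognition.** The model and both recognition problems are due to Huang et al. [1]. Work on static [2] and dynamic [1, 3] norm synthesis constructs one norm at a time. Synthesis with privacy [10] also takes an observer into account, but asks for a single system that hides a secret. We are not aware of earlier work on the largest size of a recognisable set.

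**Zero-error communication.** A finite $NC_1$-recognisable family is a form of zero-error code with feedback, in the sense of Shannon [11], with one strategy per message. Our capacity counts messages and is not a rate. Zhao and Permuter [12] characterise the zero-error rate of finite-state channels whose state is known to both parties. The counting inequality in Theorem 4 is the one used in their converse.

Deterministic arenas describe the possible transitions of *unifilar* channels, whose next state is determined by the state, input and output. Propositions 3 and 4 therefore show that it is undecidable whether a unifilar channel with feedback and a given initial state has zero-error codes for arbitrarily many messages. The uncomputability results for finite-state channels in [13, 14, 15] concern the Shannon capacity, which depends on the values of the transition probabilities. Our problem depends only on which transitions are possible.

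**Infinite cliques.** Bergsträßer et al. [16] show that the infinite clique problem for tree-regular relations is decidable. This offers another route to decidability in Theorem 1(2), for which we gave a direct game. The use of Ramsey's theorem along a comb of words, as in Proposition 5, also comes from this line of work. The knowledge-set construction is Reif's [4].

**Populations and unreliable counters.** In population control [17], one player chooses letters in order to gather $k$ tokens in a target state, while the other moves the tokens. It is decidable whether the first player wins for every $k$. In our $k$-game the letter player only tries to keep two tokens alive, and Theorem 2 shows that it is undecidable whether the token player wins for every $k$. As noted above, the budget idea in Proposition 4 comes from [7, 8]. Our addition is the votes and elections that make a recognisable family execute such a machine.

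## 9 Conclusions

We have studied how many norms achieving a common objective a new agent can tell apart. The two recognition problems of [1] exchange places under this question. The property $NC_1$ is checked in polynomial time, but its capacity is uncomputable, even though each given size, finite or countably infinite, can be decided. The property $NC_2$ is PSPACE-complete to check, but its capacity is computable.

We have not determined the exact complexity of the decidable problems when the objective is part of the input. Another question is whether one can decide if the number of norms recognisable within $n$ steps grows exponentially with $n$.
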